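# $P_\#$-PROPERTY OF Z-TRANSFORMATIONS: INVARIANT NORMS AND SHARP CONDITION NUMBER BOUNDS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Jeyaraman, Bisht and Sivakumar proved that the pseudo SSM and $P_\#$-properties coincide for self-adjoint Z-transformations on $n\times n$ real symmetric or complex hermitian matrices. We extend their theorem by showing that a Z-transformation $L$ has the $P_\#$-property whenever $e^{-tL}$, $t\ge0$, is contractive in some unitarily invariant norm. For $n\geq 3$, we then determine exactly which bounds on the condition number of a positive definite weight $W$ allow that norm to be replaced by the weighted Schatten norm $\|W^{1/2}XW^{1/2}\|_p$. For $p>1$, no bound larger than $1$ does. For $p=1$, the admissible bounds are those not exceeding $7+4\sqrt3$ if $n=3$, and those less than $3+2\sqrt2$ if $n\ge4$. We also characterize the pseudo SSM-property of Z-transformations, and the $P_\#$-property of Lyapunov and Stein transformations, without assuming that a group inverse exists.

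**Keywords:** Semidefinite Linear Complementarity Problem, Z-transformation, $P_\#$-property, Pseudo SSM-property, w-P property, Group Inverse, Kantorovich Inequality.

**MSC:** 90C33, 15A09, 15A60.

## 1. INTRODUCTION

Let $V$ be the space $S^n$ of real symmetric matrices or the space $H^n$ of complex hermitian matrices of order $n$, with $\langle X,Y\rangle=tr(XY)$. We write $X\ge0$ ($X>0$) if $X$ is positive semidefinite (definite). For a linear map $L:V\to V$ and $Q\in V$, the *semidefinite linear complementarity problem* asks for an $X$ with

$$X\ge0,\quad L(X)+Q\ge0,\quad \langle X,L(X)+Q\rangle=0.$$

Several notions in the theory of this problem concern the condition

$$XL(X)=L(X)X\le0. \tag{1}$$

The map $L$ has the *P-property* [6] if (1) implies $X=0$, and the *w-P property* [16] if (1) implies $L(X)=0$. Requiring these implications only for $X$ in the range $R(L)$ gives, respectively, the *$P_\#$-property* [12] and the *pseudo w-P property* [10]. Finally, $L$ has the *pseudo SSM-property* [10] if $X=0$ is the only positive semidefinite matrix in $R(L)$ satisfying (1). This is evidently a consequence of the $P_\#$-property.

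We study the converse for *Z-transformations*, that is, for maps satisfying

$$X\ge0,\ Y\ge0,\ \langle X,Y\rangle=0\implies\langle L(X),Y\rangle\le0.$$

The standard examples are the Lyapunov transformation $L_A(X)=AX+XA^*$ and the Stein transformation $S_A(X)=X-AXA^*$. Their P-property was characterized in [5, 6]. Gowda and Tao [7] considered whether positive stable Z-transformations have the P-property, and proved this for the Lorentz cone, which covers $n=2$. Gowda, Tao and Ravindran [8] treated Lyapunov-like transformations, as well as Z-transformations with a positivity condition at the unit element. Further special classes were studied by Balaji [1].

In the singular case, a result for symmetric Z-matrices was obtained in [11]. Jeyaraman, Bisht and Sivakumar then proved that the pseudo SSM and $P_\#$-properties are equivalent for self-adjoint Z-transformations [10, Theorem 3.19], and left the general problem open. They also characterized the $P_\#$-property of $L_A$ and $S_A$, assuming that these maps have group inverses [10, Theorems 3.11 and 3.16]. Group invertibility and range monotonicity of singular Z-transformations were studied later in [3, 4].

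The starting point of this article is that a Z-transformation has the pseudo SSM-property exactly when $\{e^{-tL}:t\ge0\}$ is bounded (Theorem 3.1). Equivalently, this semigroup is contractive in some norm. We therefore ask which norms force the $P_\#$-property. In the self-adjoint case the semigroup is contractive in the Frobenius norm. We show that contractivity in any unitarily invariant norm suffices, with no symmetry assumption on $L$ (Theorem 4.2).

Our main result (Theorem 4.9) concerns the weighted Schatten norms $\|W^{1/2}XW^{1/2}\|_p$, where $W>0$ has condition number at most $\kappa$. For $n\ge3$, contractivity in such a norm forces the $P_\#$-property of every Z-transformation if and only if

- $\kappa=1$, or
- $p=1$, $n=3$ and $\kappa\le7+4\sqrt3$, or
- $p=1$, $n\ge4$ and $\kappa<3+2\sqrt2$.

For $p=1$, contractivity is the linear matrix inequality $L^*(W)\ge0$. Every positive stable Z-transformation satisfies it for some $W>0$. Thus the theorem finds the exact condition number up to which such a certificate of stability also certifies the $P_\#$-property. The examples proving sharpness show that some hypothesis is needed in [10, Theorem 3.19] when $n\ge3$. None is needed when $n=2$ (Theorem 3.3).

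Section 2 collects background material. Section 3 deals with the pseudo SSM-property and with the Lyapunov and Stein transformations. Section 4 contains the results on norms, the examples, and an answer to the question in [10, Remark 3.15].

## 2. PRELIMINARIES

Matrices and vectors are real if $V=S^n$ and complex if $V=H^n$. The null space and adjoint of $L$ are $N(L)$ and $L^*$. The group inverse $L^\#$ exists if and only if $R(L)\cap N(L)=\{0\}$. A matrix or linear map is *positive stable* (*semipositive stable*) if its eigenvalues have positive (nonnegative) real parts. A linear map on $V$ is *positive* if it preserves positive semidefiniteness. We write $X=X_+-X_-$ for the spectral decomposition into positive and negative parts, and put $|X|=X_++X_-$ and $M_G(X)=GXG^*$.

**Theorem 2.1.** *([15, Theorems 3 and 6]) $L$ is a Z-transformation if and only if $e^{-tL}$ is positive for every $t\ge0$. In that case, the least real part of an eigenvalue of $L$ is itself an eigenvalue, with a positive semidefinite eigenvector.*

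Hence, if $L$ is a Z-transformation, so are $L^*$ and $M_GLM_G^{-1}$ for invertible $G$. If $L$ is also semipositive stable, then

$$(L+\epsilon I)^{-1}=\int_0^\infty e^{-\epsilon t}e^{-tL}\,dt\quad\text{is positive for all }\epsilon>0. \tag{2}$$

If $L$ is positive stable, then $W=\int_0^\infty e^{-tL^*}(I)\,dt$ satisfies $W>0$ and $L^*(W)=I$.

**Theorem 2.2.** *([16, Theorem 5.1], [17, Theorem 3.1]) If $A$ is semipositive stable, then $L_A$ has the w-P property. If the eigenvalues of $A$ lie in the closed unit disc, then $S_A$ has the w-P property.*

Part (a) of the next lemma is essentially [10, Lemma 3.5].

**Lemma 2.3.** *Let $L$ be a Z-transformation.*

*(a) If $L$ has the pseudo SSM or the pseudo w-P property, then $L$ is semipositive stable.*

*(b) If $X\ge0$ satisfies (1), then $L(X)\le0$.*

*Proof.* (a) Otherwise, Theorem 2.1 gives $0\neq X\ge0$ with $L(X)=\lambda X$ and $\lambda<0$. This $X$ violates both properties.

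(b) Let $u$ be a common eigenvector of $X$ and $L(X)$. Then $u^*L(X)u\le0$, by (1) if $Xu\ne0$, and by the Z-property if $Xu=0$. □

Given a norm on $V$, we call $L$ *accretive* if $\|e^{-tL}(X)\|\le\|X\|$ for all $t\geq0$ and $X\in V$. We say that $F\in V$ *norms* $X$ if $F$ has dual norm at most $1$ and $\langle F,X\rangle=\|X\|$. For accretive $L$, the function $\langle F,e^{-tL}(X)\rangle$ on $t\geq0$ is then largest at $t=0$. This gives the familiar inequality of Lumer and Phillips [14]:

$$F\text{ norms }X\implies\langle F,L(X)\rangle\ge0. \tag{3}$$

A *unitarily invariant norm* on $V$ is a symmetric gauge function of the eigenvalues, and its dual norm comes from the dual gauge function [2, Chapter IV]. The $\ell_p$ norm gives the Schatten norm $\|\cdot\|_p$, $1\le p\le\infty$. Gauge functions are monotone in the absolute values of the coordinates, and deleting the off-diagonal entries of a matrix does not increase a unitarily invariant norm. Two consequences will be used.

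(N1) If $-D\le X\le D$, then $\|X\|\le\|D\|$. Indeed, compare the diagonals in an eigenbasis of $X$.

(N2) If $D\ge0$ is diagonal in an orthonormal basis, then it is normed by a diagonal $F\ge0$ with $f_{ii}=0$ whenever $d_{ii}=0$. Indeed, take a norming vector for the gauge function, pass to absolute values, and set these coordinates to zero.

For $W>0$, let $\operatorname{cond}(W)=\lambda_{\max}(W)/\lambda_{\min}(W)$. The Kantorovich inequality [9, Section 7.4] states that, for every unit vector $u$,

$$(u^*Wu)(u^*W^{-1}u)\le K:=\frac{(\operatorname{cond}(W)+1)^2}{4\operatorname{cond}(W)}. \tag{4}$$

Here $K<2$ if and only if $\operatorname{cond}(W)<3+2\sqrt2$, and $K\le4$ if and only if $\operatorname{cond}(W)\le7+4\sqrt3$.

**Definition 2.4.** *Let $1\le p\le\infty$ and $\kappa\ge1$. We say that $L$ is $(p,\kappa)$-accretive if it is accretive for the norm $\|GXG^*\|_p$, for some invertible $G$ with $\operatorname{cond}(G^*G)\le\kappa$.*

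By the polar decomposition, this norm equals $\|W^{1/2}XW^{1/2}\|_p$ with $W=G^*G$. For $p=1$ there is a standard test.

**Lemma 2.5.** *A Z-transformation $L$ is accretive for $\|GXG^*\|_1$ if and only if $L^*(G^*G)\ge0$.*

*Proof.* Passing to $M_GLM_G^{-1}$, we may take $G=I$. For $X\ge0$, we have $e^{-tL}(X)\ge0$ and

$$\frac{d}{dt}\|e^{-tL}(X)\|_1=-\langle L^*(I),e^{-tL}(X)\rangle.$$

Necessity follows by taking $t=0$. For sufficiency, apply this formula to $X_+$ and $X_-$, and use $\|X\|_1=\|X_+\|_1+\|X_-\|_1$. □

## 3. PSEUDO SSM-PROPERTY

In this section, we characterize the pseudo SSM-property of an arbitrary Z-transformation, using resolvent arguments familiar from Perron–Frobenius theory. We then apply the result to $L_A$, to $S_A$, and to the case $n=2$.

**Theorem 3.1.** *For a Z-transformation $L$ on $V$, the following are equivalent:*

*(i) $L$ has the pseudo SSM-property.*

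*(ii) $L$ is semipositive stable and $L^\#$ exists.*

*(iii) $\{e^{-tL}:t\ge0\}$ is bounded.*

*Proof.* (i) ⇒ (ii): By Lemma 2.3, $L$ is semipositive stable. Suppose that the eigenvalue $0$ has index $m\ge2$, and let $P_0$ be the projection onto $N(L^m)$ along $R(L^m)$. Then

$$T:=\lim_{\epsilon\downarrow0}\epsilon^m(L+\epsilon I)^{-1}=(-L)^{m-1}P_0$$

is nonzero, and is positive by (2). Choose $U\ge0$ with $X=T(U)\ne0$. Then $X\ge0$, $X\in R(L)$ and $L(X)=0$, contrary to (i).

(ii) ⇒ (iii): A positive map $T$ satisfies $\pm T(X)\le\|X\|_\infty T(I)$. So its operator norm on the complexification of $V$ is at most $c\,tr(T(I))$, with $c$ independent of $T$. For real $\omega$, it follows that

$$\|(L+(\epsilon-i\omega)I)^{-1}\|\le\int_0^\infty e^{-\epsilon t}\|e^{-tL}\|\,dt\le c\,tr\big((L+\epsilon I)^{-1}(I)\big).$$

Since $L^\#$ exists, the right side is $O(1/\epsilon)$ as $\epsilon\downarrow0$. Thus every eigenvalue of $L$ on the imaginary axis is semisimple, and (iii) follows.

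(iii) ⇒ (i): Let $X=L(U)\ge0$ satisfy (1). By Lemma 2.3, $L(X)\le0$, and so

$$e^{-tL}(X)-X=-\int_0^te^{-sL}(L(X))\,ds\ge0.$$

Averaging over $0\le t\le\tau$, we get $0\le X\le\tau^{-1}(U-e^{-\tau L}(U))$. Letting $\tau\to\infty$ gives $X=0$. □

The next result removes the group inverse hypothesis from the characterizations of the $P_\#$-property in [10, Theorems 3.11 and 3.16].

**Theorem 3.2.** *Let $L=L_A$ (respectively, $L=S_A$). The following are equivalent:*

*(i) The eigenvalues of $A$ lie in the closed right half-plane (respectively, the closed unit disc), and those on its boundary are semisimple.*

*(ii) $L$ has the pseudo SSM-property.*

*(iii) $L$ has the $P_\#$-property.*

*Proof.* We have

$$e^{-tL_A}=M_{e^{-tA}},\qquad e^{-tS_A}=e^{-t}\sum_{k\ge0}\frac{t^k}{k!}M_{A^k}.$$

By the Jordan form, $\|e^{-tA}\|_2$ (respectively, $\|A^k\|_2$) is bounded if (i) holds, and tends to infinity otherwise. In the first case $e^{-tL}$ is bounded, and in the second $tr(e^{-tL}(I))\to\infty$. Hence (i) and (ii) are equivalent, by Theorem 3.1.

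When they hold, $L^\#$ exists by Theorem 3.1, and $L$ has the w-P property by Theorem 2.2. These two facts give (iii). Finally, (iii) implies (ii) by definition. □

For $n=2$ we obtain a singular version of the theorem of Gowda and Tao [7].

**Theorem 3.3.** *Let $n=2$. A Z-transformation has the $P_\#$-property if and only if it has the pseudo SSM-property.*

*Proof.* Let $L$ have the pseudo SSM-property, and suppose that $0\ne X\in R(L)$ satisfies (1). Then neither $X$ nor $-X$ is positive semidefinite. In a common eigenbasis, $X$ and $L(X)$ have eigenvalues $x_i\neq0$ and $-\lambda_ix_i$, where $\lambda_i\ge0$.

Since $L^\#$ exists, $\lambda=\max\{\lambda_1,\lambda_2\}$ is positive. The matrix $L(X)+\lambda X$ has rank at most one, so it is semidefinite. By (2), $X$ is semidefinite too, a contradiction. The converse holds by definition. □

## 4. $P_\#$-PROPERTY

We first prove two sufficient conditions for the $P_\#$-property, in Theorems 4.2 and 4.4. We then construct the examples needed for the classification in Theorem 4.9.

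Our first lemma holds for every norm. Its last step is the telescoping argument of the mean ergodic theorem.

**Lemma 4.1.** *Let $L$ be accretive for a norm on $V$. If $X\in R(L)$ and $\|X+tL(X)\|\le\|X\|$ for some $t>0$, then $X=0$.*

*Proof.* Put $h=t/2$ and $X'=X+tL(X)$. The map

$$T=(I+hL)^{-1}=\int_0^\infty e^{-s}e^{-shL}\,ds$$

is a contraction, and $T(X+X')=2X$. If $F$ norms $X$, then

$$2\|X\|=\langle T^*(F),X\rangle+\langle T^*(F),X'\rangle.$$

Each term on the right is at most $\|X\|$, so $T^*(F)$ also norms $X$. By induction, $\langle F,T^k(X)\rangle=\|X\|$ for all $k$.

Write $X=L(U)$. Since $hTL=I-T$, we obtain

$$mh\|X\|=h\sum_{k=1}^m\langle F,T^kL(U)\rangle=\langle F,U-T^m(U)\rangle\le2\|U\|$$

for every $m$. Thus $X=0$. □

**Theorem 4.2.** *A Z-transformation which is accretive for some unitarily invariant norm has the $P_\#$-property.*

*Proof.* Let $X\in R(L)$ satisfy (1), and put $Y=L(X)$. Let $P$ be the orthogonal projection onto the null space of $X$, and set $B=-PL(|X|)P$. The Z-property gives $PL(X_\pm)P\le0$. Therefore

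$$B\ge0\quad\text{and}\quad -B\le PYP\le B. \tag{5}$$

Choose an orthonormal basis $u_1,\dots,u_n$ as follows. The vectors $u_1,\dots,u_r$ span the range of $X$ and are eigenvectors of $X$ and $Y$, with eigenvalues $x_i$ and $y_i$. The remaining vectors are eigenvectors of $B$, with eigenvalues $b_i\geq0$. Put $E_i=u_iu_i^*$.

Let $i\le r$. If $x_i>0$, then $y_i\le0$ and $\langle E_i,X_-\rangle=0$, so

$$\langle E_i,L(|X|)\rangle=y_i+2\langle E_i,L(X_-)\rangle\le0.$$

If $x_i<0$, the same conclusion follows from $L(|X|)=-Y+2L(X_+)$. Also $\langle E_i,L(B)\rangle\le0$, because $\langle E_i,B\rangle=0$. For $i>r$, we have $\langle E_i,L(|X|)\rangle=-b_i$.

Consequently, for a sufficiently small $s>0$, the matrix $D=|X|+sB$ satisfies

$$\langle E_i,L(D)\rangle\le0\ \ (i\le r),\qquad \langle E_i,L(D)\rangle<0\ \ (i>r,\ b_i>0). \tag{6}$$

Let $F=\sum f_iE_i$ norm $D$, as in (N2). By (3), $\sum f_i\langle E_i,L(D)\rangle\ge0$. Together with (6) and the choice of $F$, this forces $f_i=0$ for all $i>r$. Hence

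$$\|D\|=\langle F,|X|\rangle\le\|X\|.$$

Now take $t\in(0,s]$ so small that $|x_i+ty_i|\le|x_i|$ for $i\le r$. Since $Y$ commutes with $P$, (5) yields $-D\le X+tY\le D$. By (N1), $\|X+tY\|\le\|X\|$, and Lemma 4.1 gives $X=0$. □

In particular, a Z-transformation has the $P_\#$-property in each of the following cases:

- $L^*(I)\ge0$, by Lemma 2.5.
- $\langle L(X),X\rangle\ge0$ for all $X$, since $L$ is then accretive for $\|\cdot\|_2$.
- $L(I)\ge0$, since then $e^{-tL}(I)\le I$ and $L$ is accretive for $\|\cdot\|_\infty$.

We claim no novelty for these three cases when the inequalities are strict; see [6, 7, 8].

We turn to weighted norms. A congruence moves the eigenvectors of a matrix, and the next lemma controls this movement independently of the sizes of the eigenvalues. Arguments of this kind occur in relative perturbation theory [13].

**Lemma 4.3.** *Let $g_1,\dots,g_n$ and $h_1,\dots,h_n$ be bases with $h_i^*g_j=\delta_{ij}$. Let $\widetilde X=\sum x_ig_ig_i^*$, and let $\{1,\dots,n\}$ be the disjoint union of $\alpha$ and $\beta$, with $x_i\ge0$ on $\alpha$ and $x_j\le0$ on $\beta$. Then there is an orthogonal projection $\Pi$ of rank $|\alpha|$ such that $\Pi\widetilde X=\widetilde X\Pi=\widetilde X_+$ and*

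$$h_i^*\Pi g_i\ge1\ \ (i\in\alpha),\qquad h_j^*(I-\Pi)g_j\ge1\ \ (j\in\beta).$$

*Moreover, if $x_i>0$, then $h_i^*\Pi g_i>1$ or $\Pi g_i=g_i$.*

*Proof.* Note that $\widetilde Xh_k=x_kg_k$. So any $\Pi$ with $\Pi\widetilde X=\widetilde X_+$ satisfies

$$x_k\Pi g_k=\widetilde X_+h_k,\qquad x_k(I-\Pi)g_k=-\widetilde X_-h_k. \tag{7}$$

First suppose that no $x_k$ is zero, and let $\Pi$ project onto the range of $\widetilde X_+$. Its rank is $|\alpha|$, by Sylvester's law of inertia. By (7), $h_i^*(I-\Pi)g_i\le0$ on $\alpha$ and $h_j^*\Pi g_j\le0$ on $\beta$. Since $h_k^*g_k=1$, these are the required inequalities.

In general, replace $x_k$ by $x_k+\delta$ on $\alpha$ and by $x_k-\delta$ on $\beta$. As $\delta\downarrow0$, any limit point of the corresponding projections has the required rank and satisfies the required identities and inequalities.

Finally, if $x_i>0$ and $h_i^*\Pi g_i=1$, then (7) gives $h_i^*\widetilde X_-h_i=0$. Hence $\widetilde X_-h_i=0$, and so $(I-\Pi)g_i=0$. □

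**Theorem 4.4.** *Let $L$ be a Z-transformation with $L^*(W)\ge0$ for some $W>0$. Suppose that $\operatorname{cond}(W)<3+2\sqrt2$, or that $n=3$ and $\operatorname{cond}(W)\le7+4\sqrt3$. Then $L$ has the w-P property and the $P_\#$-property.*

*Proof.* By Lemma 2.5 and Theorem 3.1, $L^\#$ exists. It is therefore enough to prove the w-P property. Let $X$ satisfy (1), and put $Y=L(X)$.

If $X\ge0$, then $Y\le0$ by Lemma 2.3, while $\langle W,Y\rangle=\langle L^*(W),X\rangle\ge0$. Thus $Y=0$. The case $X\le0$ is symmetric, so assume that $X$ is indefinite.

Write $X=\sum x_iu_iu_i^*$ and $Y=\sum y_iu_iu_i^*$ in a common orthonormal eigenbasis. Since $x_iy_i\le0$, the indices can be partitioned into nonempty sets $\alpha$ and $\beta$ with

$$x_i\ge0\ge y_i\ \ (i\in\alpha),\qquad x_j\le0\le y_j\ \ (j\in\beta).$$

Put $G=W^{1/2}$, $g_i=Gu_i$, $h_i=G^{-1}u_i$ and $\widetilde X=GXG$. Take $\Pi$ from Lemma 4.3, and define

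$$r_k=\frac{\|\Pi g_k\|^2}{\|g_k\|^2},\qquad s_k=\frac{\|\Pi h_k\|^2}{\|h_k\|^2}.$$

These numbers lie in $[0,1]$. We claim that

$$r_i>r_j\quad\text{for all }i\in\alpha,\ j\in\beta. \tag{8}$$

By (4), $\|g_k\|^2\|h_k\|^2\le K$. Hence Lemma 4.3 and the Cauchy–Schwarz inequality give

$$1\le(h_i^*\Pi g_i)^2\le Kr_is_i\ \ (i\in\alpha),\qquad 1\le K(1-r_j)(1-s_j)\ \ (j\in\beta). \tag{9}$$

*Case (i): $K<2$.* By (9), $r_i>1/2>r_j$, which proves (8).

*Case (ii): $n=3$ and $K\le4$.* Replacing $X$ by $-X$ and interchanging $\alpha$ and $\beta$ at the outset if necessary, we may number the indices so that $\alpha=\{1\}$. Then $x_1>0$, and $\Pi=qq^*$ for a unit vector $q$. For $j\in\beta$, the vectors $g_j$ and $h_1$ are orthogonal, so Bessel's inequality gives $r_j\le1-s_1$.

By (9), $s_1>0$. By (9) and the last assertion of Lemma 4.3, either $r_1=1$ or $r_1>1/(4s_1)$. Since $1/(4s_1)\ge1-s_1$, both alternatives give $r_1>1-s_1\ge r_j$. This proves (8).

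Now consider the positive semidefinite matrices

$$F_1=G\Pi G,\quad F_2=G(I-\Pi)G,\quad X_1=G^{-1}\widetilde X_+G^{-1},\quad X_2=G^{-1}\widetilde X_-G^{-1}.$$

They satisfy $F_1+F_2=W$, $X_1-X_2=X$ and $\langle F_1,X_2\rangle=\langle F_2,X_1\rangle=0$. By the Z-property,

$$\begin{aligned}
\langle F_1,Y\rangle&=\langle L^*(W),X_1\rangle-\langle F_2,L(X_1)\rangle-\langle F_1,L(X_2)\rangle\ge0,\\
\langle F_2,Y\rangle&=-\langle L^*(W),X_2\rangle+\langle F_2,L(X_1)\rangle+\langle F_1,L(X_2)\rangle\le0.
\end{aligned}$$

By (8), there is a $\gamma\in(0,1)$ with $r_j<\gamma<r_i$ for all $i\in\alpha$ and $j\in\beta$. Then

$$0\le(1-\gamma)\langle F_1,Y\rangle-\gamma\langle F_2,Y\rangle=\sum_{k=1}^n(r_k-\gamma)\|g_k\|^2y_k.$$

Each summand is nonpositive, and is negative unless $y_k=0$. Hence $Y=0$. □

We can now extend the four equivalent statements of [10, Theorem 3.11] to further classes of Z-transformations. Case (a) contains [10, Theorem 3.19].

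**Corollary 4.5.** *Let $L$ be a Z-transformation satisfying one of the following:*

*(a) $L$ is normal.*

*(b) The identity matrix is an eigenvector of $L$.*

*(c) $L^*$ has an eigenvector $W>0$ with $\operatorname{cond}(W)<3+2\sqrt2$, or with $\operatorname{cond}(W)\le7+4\sqrt3$ if $n=3$.*

*Then semipositive stability and the pseudo w-P, pseudo SSM and $P_\#$-properties are equivalent for $L$.*

*Proof.* The $P_\#$-property implies both pseudo properties, and each of these implies semipositive stability by Lemma 2.3. Let $L$ be semipositive stable. In case (a) it is accretive for $\|\cdot\|_2$, and in case (b) we have $L(I)\ge0$. So Theorem 4.2 applies. In case (c) we have $L^*(W)\ge0$, and Theorem 4.4 applies. □

Next, we prove sharpness. The examples are modelled on generators of quantum Markov semigroups. Below, $diag(U)$ is the vector of diagonal entries of $U$, $Diag(x)$ is the diagonal matrix with diagonal $x$, and $\|C\|_{p\to p}$ is the operator norm of $C$ on $\ell_p$. We write $e_i$ for the standard basis vectors and $E_{ij}=e_ie_j^T$.

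**Lemma 4.6.** *Let $c\in\mathbb R$, let $C$ be an entrywise nonnegative matrix, and let $\Omega$ be real and skew-symmetric. Then*

$$\Lambda(U)=cU-Diag(C\,diag(U))+\Omega U-U\Omega \tag{10}$$

*is a Z-transformation on $V$. It is accretive for $\|\cdot\|_p$ if $\|C\|_{p\to p}\le c$, and is also positive stable if this inequality is strict.*

*Proof.* The map $\Phi(U)=Diag(C\,diag(U))$ is positive, and $\|\Phi(U)\|_p\le\|C\|_{p\to p}\|U\|_p$. The map $U\mapsto\Omega U-U\Omega$ generates the positive isometries $M_{e^{t\Omega}}$. By the Lie product formula,

$$e^{-t\Lambda}=e^{-ct}\lim_{m\to\infty}\big(e^{t\Phi/m}M_{e^{-t\Omega/m}}\big)^m.$$

Thus, for $t\ge0$, $e^{-t\Lambda}$ is positive and has norm at most $e^{-t(c-\|C\|_{p\to p})}$. The assertions follow from this and Theorem 2.1. □

**Lemma 4.7.** *Let $n\ge3$, let $a,b,d>0$, and let*

$$G=\begin{pmatrix}a&b&0\\0&1&d\\0&0&1\end{pmatrix}\oplus I_{n-3}.$$

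*Suppose that $1<p\le\infty$, or that $p=1$ and $bd>1$. Then there is a positive stable Z-transformation which is accretive for $\|GXG^*\|_p$ and does not have the $P_\#$-property.*

*Proof.* Choose $0<y<d^2$, with $yb^2>1$ if $p=1$. For $\delta>0$, put

$$X=Diag(1,-\delta,0,\dots,0),\qquad Y=Diag(0,y,-1,0,\dots,0).$$

Then $XY=YX\le0$. The matrix $GYG^T$ vanishes outside its leading $3\times3$ block, whose diagonal is $(yb^2,\,y-d^2,\,-1)$. Further,

$$GXG^T=a^2e_1e_1^T-\delta(be_1+e_2)(be_1+e_2)^T$$

has exactly two nonzero eigenvalues $\mu_1>0>\mu_2$. Corresponding unit eigenvectors $q_1,q_2$ lie in the span of $e_1,e_2$, and can be chosen to converge to $e_1,e_2$ as $\delta\downarrow0$.

Let $Q$ be the orthogonal matrix with columns $q_1,q_2,e_3,\dots,e_n$. Put $G_1=Q^TG$, $\widetilde X=M_{G_1}(X)$ and $\widetilde Y=M_{G_1}(Y)$. Then

$$\widetilde X=Diag(\mu_1,\mu_2,0,\dots,0),\qquad diag(\widetilde Y)=(\eta_1,\eta_2,-1,0,\dots,0),$$

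where $\eta_1\to yb^2$ and $\eta_2\to y-d^2$ as $\delta\downarrow0$. Fix $\delta$ so small that $\eta_1>0>\eta_2$, and that $\eta_1>1$ if $p=1$.

Set $\mu_3=0$. Define $\Omega_{ij}=\widetilde Y_{ij}/(\mu_j-\mu_i)$ for distinct $i,j\le3$, and let the other entries of $\Omega$ be zero. For large $c$, let $C$ have the positive entries

$$C_{11}=c-\eta_1/\mu_1,\qquad C_{22}=c-\eta_2/\mu_2,\qquad C_{31}=1/\mu_1,$$

and zeros elsewhere. The map (10) then satisfies $\Lambda(\widetilde X)=\widetilde Y$. Indeed, its first two terms produce the diagonal of $\widetilde Y$, and the commutator produces the remaining entries.

The columns of $C$ have disjoint supports, so $\|C\|_{p\to p}$ is the largest $\ell_p$ norm of a column. The second column has norm less than $c$. If $p=1$, the first has norm $c-(\eta_1-1)/\mu_1<c$. If $p>1$, it has norm $c-\eta_1/\mu_1+o(1)$ as $c\to\infty$. Hence $\|C\|_{p\to p}<c$ for large $c$.

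By Lemma 4.6, $L=M_{G_1}^{-1}\Lambda M_{G_1}$ is a positive stable Z-transformation, accretive for the stated norm. Since $L$ is invertible, $X\in R(L)$. Since $L(X)=Y$, the nonzero matrix $X$ satisfies (1). □

For $n\ge4$, a singular example exists at the critical value itself.

**Example 4.8.** Let $n\ge4$, and put

$$G_0=\begin{pmatrix}\sqrt2&1\\0&1\end{pmatrix},\qquad G=G_0\oplus G_0\oplus\sqrt2\,I_{n-4}.$$

The eigenvalues of $G_0^TG_0$ are $2\pm\sqrt2$, so $\operatorname{cond}(G^TG)=3+2\sqrt2$.

Let $\pi$ be the $n$-cycle $(1\ 4\ 3\ 2\ 5\ 6\cdots n)$, which is $(1\ 4\ 3\ 2)$ when $n=4$. In (10), take

$$c=1,\qquad Ce_j=e_{\pi(j)},\qquad \Omega=E_{21}-E_{12}+E_{43}-E_{34}.$$

By Lemma 4.6, $L=M_G^{-1}\Lambda M_G$ is a $(1,3+2\sqrt2)$-accretive Z-transformation. Let

$$X=\tfrac12(E_{11}-E_{33}),\qquad Y=E_{22}-E_{44}.$$

Then $M_G(X)=E_{11}-E_{33}$, and

$$\begin{aligned}
\Lambda(E_{11}-E_{33})&=(E_{11}-E_{44}+E_{12}+E_{21})-(E_{33}-E_{22}+E_{34}+E_{43})\\
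&=(e_1+e_2)(e_1+e_2)^T-(e_3+e_4)(e_3+e_4)^T=M_G(Y).
\end{aligned}$$

Thus $L(X)=Y$ and $XY=YX=0$.

It remains to check that $X\in R(L)$. For $U=(u_{ij})\in V$,

$$\langle\Lambda(U),U\rangle=\sum_{i\ne j}|u_{ij}|^2+\frac12\sum_j(u_{jj}-u_{\pi(j)\pi(j)})^2.$$

This vanishes only for scalar matrices. So $N(\Lambda^*)\subseteq\mathbb RI$, and $R(\Lambda)$ contains every matrix of trace zero, including $M_G(X)$. Hence $X\in R(L)$, and $L$ does not have the $P_\#$-property.

We are ready for the main result.

**Theorem 4.9.** *Let $V=S^n$ or $H^n$ with $n\ge3$, let $1\le p\le\infty$, and let $\kappa\ge1$. Every $(p,\kappa)$-accretive Z-transformation on $V$ has the pseudo SSM-property. All of them have the $P_\#$-property if and only if one of the following holds:*

*(a) $\kappa=1$.*

*(b) $p=1$, $n=3$ and $\kappa\le7+4\sqrt3$.*

*(c) $p=1$, $n\ge4$ and $\kappa<3+2\sqrt2$.*

*Proof.* The first assertion follows from Theorem 3.1. Under (a), the norm is a multiple of $\|\cdot\|_p$, and Theorem 4.2 applies. Under (b) or (c), apply Lemma 2.5 and Theorem 4.4.

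If none of (a), (b), (c) holds, then one of three cases occurs.

*Case (i): $p>1$ and $\kappa>1$.* Use Lemma 4.7 with $a=1$ and with $b=d$ so small that $\operatorname{cond}(G^TG)\le\kappa$.

*Case (ii): $p=1$, $n=3$ and $\kappa>7+4\sqrt3$.* In Lemma 4.7, take $a=\sqrt2$ and $b=1$. For $d=1$, the matrix

$$G^TG=\begin{pmatrix}2&\sqrt2&0\\\sqrt2&2&1\\0&1&2\end{pmatrix}$$

has eigenvalues $2$ and $2\pm\sqrt3$, so its condition number is $7+4\sqrt3$. By continuity, $\operatorname{cond}(G^TG)\le\kappa$ for some $d>1$, and the lemma applies to this $d$.

*Case (iii): $p=1$, $n\ge4$ and $\kappa\ge3+2\sqrt2$.* Use Example 4.8.

In each case we obtain a $(p,\kappa)$-accretive Z-transformation without the $P_\#$-property. □

**Remark 4.10.** Theorem 4.4 covers transformations to which Theorem 4.2 does not apply. Take $L=M_{G_1}^{-1}\Lambda M_{G_1}$ from Case (i), with $p=\infty$ and $1<\kappa<3+2\sqrt2$. The row sums of $C$ are less than $c$, so $\Lambda(I)>0$. Hence $L(U)>0$ for $U=(G^TG)^{-1}$.

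By Theorem 4.4, the invertible Z-transformation $L^*$ has the P-property, although $L$ does not. Moreover, $L^*$ is not accretive for any unitarily invariant norm. Otherwise $L$ would be accretive for the dual norm, contrary to Theorem 4.2.

We close by showing that commutativity in (1) cannot be dropped from these results. Recall that $L$ has the *pseudo Jordan w-P property* [10] if $X\in R(L)$ and $XL(X)+L(X)X\le0$ imply $L(X)=0$. It was asked in [10, Remark 3.15] whether this is equivalent to the pseudo w-P property for Lyapunov transformations. Without the range restriction, the two properties are known to differ [16, 17].

**Example 4.11.** Let

$$A=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad X=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad U=\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$

Since $e^{-tA}$ is orthogonal, $L_A$ is accretive for every unitarily invariant norm. So it has the $P_\#$-property, and hence the pseudo w-P property. On the other hand, $L_A(U)=2X$, $L_A(X)=-2U\ne0$ and $XU+UX=0$. Thus $L_A$ does not have the pseudo Jordan w-P property, and the question has a negative answer.
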